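# Output-Quadratic Exploration of Observation Classes on Every Architecture, with at Most One Steered Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The observation (reads-from) equivalence groups the traces of a concurrent program according to the write that each read observes. Deciding whether a given observation function has a sequentially consistent trace is NP-complete, even for straight-line programs. We ask whether this hardness also obstructs exploring *all* classes. For straight-line programs it does not, because a trace for any class can be rebuilt from a certificate that is itself a class of the program.

Let $N$ be the number of classes of maximal traces, and let $n$ bound the trace length and the number of processes. We place no restriction on the communication graph.

1. For straight-line programs (no branches or locks), we output one trace per class in $O(N^2n^5)$ time under sequential consistency, TSO and PSO. Under sequential consistency, $O(N^3n^5)$ time and $O(n^2)$ space also suffice.
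2. Under sequential consistency, the quadratic bound extends to bounded programs with branches and locks that always end with their locks released, provided at most one process is *steered*. A process is steered if it reads a variable with unsynchronized writers and the value read may influence control flow. The reads that cannot influence control flow are given with the input.
3. With two steered processes, no exploration runs in time polynomial in $N$ and the program size, unless P = NP.

The upper bounds are polynomial in $N$, but not linear.

## 1 Introduction

*Exploration by equivalence classes.* A stateless model checker runs a concurrent program under many schedules. Dynamic partial order reduction (DPOR) partitions the traces into classes and tries to run one trace from each [1, 11]. The total cost depends on the number of classes and on the work needed to find their representatives.

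*The observation equivalence.* Chalupa, Chatterjee, Pavlogiannis, Sinha and Vaidya [8] proposed to classify traces by their observation functions, which map each read to the write it observes. This can give exponentially fewer classes than the Mazurkiewicz equivalence. Their algorithm proposes an observation function, called an annotation, and then looks for a trace that realizes it.

*The cost of cycles.* They realize annotations in polynomial time when the communication graph of the processes, called the architecture, is acyclic. In general the problem is NP-complete [8, 12]. On cyclic architectures they therefore also fix the order of some writes, which gives a finer equivalence. Later algorithms keep the observation equivalence, with worst-case bounds exponential in the number of processes [2, 7].

*Deciding one class and listing all of them.* The hard instances in [8] are straight-line programs. Their hardness says little about exploration, since an exploration may take long when the program has many classes. This suggests a question. *Can the programs for which realizability is hard still be explored in time polynomial in the number of their classes?* We begin with an example.

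### 1.1 A Small Example

Take $m\ge 2$ writers and two readers.

| Each writer | First reader | Second reader |
|---|---|---|
| write $x$ | read $x$ | read $y$ |
| write $y$ | read $y$ | read $x$ |

There are at most $(m+1)^4$ observation classes. The architecture is complete, so the algorithm of [8] distinguishes all $(m!)^2$ orders of the writes. This program is easy to handle directly, but it shows an idea that works for every straight-line program.

Suppose a trace has the form $\dots w_1\dots r\dots w_2\dots$, where $r$ observes $w_1$ and $w_2$ is the next write to the same variable. The annotation tells us that $r$ follows $w_1$. A search for the trace must discover that $r$ has to precede $w_2$.

Suppose also that the reader does nothing between $r$ and $w_2$. Delaying $r$ past $w_2$ gives another trace, in which $r$ observes $w_2$. The missing information is thus recorded in another observation function of the same program.

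### 1.2 Our Contributions

Throughout, processes are deterministic and have bounded length, and every maximal trace ends with its locks released. The memory is sequentially consistent except in Section 6.

**Classes certify classes.** We give a deterministic $O(n^2)$ procedure that schedules events backwards, guided by an annotation and a *hint* that names one write per read. For a straight-line program, every realizable annotation has a successful hint that is itself a realizable annotation (Theorem 3.5). The search for a trace can therefore be confined to the set we are trying to list.

**Exploration on every architecture.** Adding reads one at a time removes the apparent circularity and gives the following.

1. Programs with at most one steered process, including all straight-line programs, are explored in $O(N^2n^5)$ time (Theorem 4.2). The reads that cannot influence control flow are supplied with the program.
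2. Straight-line programs are also explored in $O(N^3n^5)$ time and $O(n^2)$ space (Theorem 4.4).
3. For straight-line programs, the quadratic bound holds under TSO and PSO (Theorem 6.1).

To our knowledge, no bound polynomial in $N$ and $n$ was known even for straight-line programs with arbitrarily many processes.

**The limit of the hypothesis.** One steered process cannot be replaced by two, unless P = NP (Theorem 5.1). For programs with several steered processes, we obtain the quadratic bound for a finer equivalence, which orders writes only on variables that steer (Corollary 5.2).

## 2 Preliminaries

### 2.1 Programs and Traces

**Programs.** We use the model of [8]. A program has deterministic processes $p_1,\dots,p_k$ with acyclic control-flow graphs. Its *events* are reads and writes of global variables, and acquires and releases of locks. Event $e$ accesses a fixed location $\mathrm{loc}(e)$. A process releases only locks that it holds. Every location has an initialization write.

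The *program order* puts the initialization writes first, in a fixed order, and orders the events of each process. A program is *straight-line* if it has neither branches nor locks. Its writes may still depend on the values it reads.

**Traces.** A *trace* is the sequence of events of a sequentially consistent execution, and it is *maximal* if it cannot be extended. As in [8], we assume that every maximal trace ends with all locks released. In particular, all processes have terminated at its end.

We let $n$ bound both $k$ and the length of a trace. Executing an event, with the adjacent local computation, takes unit time. Space is measured in words.

**Observations.** The observation function $O_t$ of a trace $t$ maps each read or acquire to the last preceding write or release on its location. Two traces are *observation equivalent* if they have the same events and the same observation function. We write $N$ for the number of classes of maximal traces. To *explore* a program is to output exactly one trace from each of these classes.

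### 2.2 Steered Processes and Skeletons

**Passive reads.** A set of reads is *passive* if making all of them return $0$ leaves the set of traces unchanged. Each program comes with such a set. For a straight-line program we take all reads. In general one may take the reads whose values cannot flow, through local or global variables, into a branch condition. The other reads and all acquires are *active*.

Passive reads still matter for verification, since they affect computed values, and classes are distinguished by what they observe. However, the classes depend only on the set of traces. While constructing traces, we therefore assume that passive reads return $0$. The resulting traces can be run on the original program.

**Steered processes.** A variable is *contended* unless its non-initial writes all belong to one process, or are all executed under one common lock. A process is *steered* if it has an active read of a contended variable. When there is at most one steered process, we number the processes so that none of $p_2,\dots,p_k$ is steered.

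**Skeletons.** The *skeleton* $S$ of a trace $t$ consists of the events of $t$, their program order, and the restriction $O_S$ of $O_t$ to active events. Its *causal order* $\prec_S$ is the transitive closure of the program order and the pairs $(O_S(e),e)$. A skeleton is *maximal* if it is the skeleton of a maximal trace.

**Lemma 2.1.** *Let $t$ be a trace with skeleton $S$. Let $X$ be a set of its events that contains the initialization writes and is downward closed under $\prec_S$. Let $t'$ be a linear order on $X$ that respects $\prec_S$ and in which every active read observes the same write as in $t$. Then $t'$ is a trace with skeleton $S|X$, and its events have the same values as in $t$. In particular, $S|X$ is a skeleton.*

*Proof.* The events on each lock form a chain under $\prec_S$, because an acquire observes the previous release and a release follows its acquire in program order. Hence $t'$ performs a prefix of the same operations on each lock. Its acquires are enabled and have the same observations as in $t$.

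By induction along $t'$, every process has received the same values as in $t$, so it next executes the same event with the same value. For the last claim, take $t'$ to be the projection of $t$ on $X$. ∎

It follows that a skeleton determines the next event of every process, and that every trace with a maximal skeleton is maximal.

## 3 Certificates for Annotations

In this section we first study an ordering problem on graphs, and then apply it to skeletons. The problem is a form of polygraph acyclicity [19], and is close to the edge addition problem of [8].

### 3.1 Ordering Instances

An *ordering instance* $I=(V,D,J,C,A)$ consists of:

1. a set $V$ of at most $n$ events and a set $D$ of directed edges on $V$;
2. disjoint sets $J,C\subseteq V$ of reads, where any two reads of $C$ are joined by a directed path in $D$;
3. for each $r\in J\cup C$, a write $A(r)\in V$ to $\mathrm{loc}(r)$.

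The other writes in $V$ to $\mathrm{loc}(r)$ are the *rivals* of $r$. In a linear order on $V$, a *violation* is a triple $A(r)<w<r$ where $r\in J\cup C$ and $w$ is a rival of $r$. A *solution* is a linear order that respects $D$ and has no violation.

A *hint* $h$ maps each $r\in J$ to a write to $\mathrm{loc}(r)$.

**Intuition.** We build a solution from its end. A write that can legally come last may as well do so. Placing a read last is a commitment, because all its remaining rivals must then precede its source. The hint tells each read of $J$ which rival to wait for, and $h(r)=A(r)$ means that it need not wait. The reads of $C$ need no hint, since only one of them is available at a time and it can wait until nothing else is possible.

**Algorithm 1: $\mathsf{Peel}(I,h)$**

1. Set $U:=V$, and let $t$ be the empty sequence.
2. Call $e\in U$ *ready* if all of the following hold:
   - **(R1)** No edge of $D$ leads from $e$ into $U$.
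   - **(R2)** There is no $r\in (J\cup C)\setminus U$ such that $A(r)\in U$ and $e$ is a rival of $r$.
   - **(R3)** If $e\in J$ and $h(e)\ne A(e)$, then $h(e)\notin U$.
3. While some event is ready, remove the ready event of least rank from $U$ and prepend it to $t$.
4. Return $t$ if $U=\emptyset$, and $\bot$ otherwise.

Here the *rank* is a fixed numbering of $V$, independent of $h$, in which the reads of $C$ receive the largest numbers.

**Lemma 3.1.** *$\mathsf{Peel}(I,h)$ runs in $O(n^2)$ time, and any order it returns is a solution.*

*Proof.* The order respects $D$ by (R1). If it had a violation $A(r)<w<r$, then (R2) would have failed when $w$ was removed.

For each event, maintain the number of its successors in $U$ and the number of reads that block it in (R2). Each edge and each pair of a read and a rival causes $O(1)$ updates in total. A ready event of least rank is then found in $O(n)$ time. ∎

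### 3.2 The Canonical Hint

Suppose that $I$ has a solution. Let $t^*$ be the solution whose sequence of ranks, read from the last event to the first, is lexicographically least.

For $r\in J$, let $u(r)$ be the first event after $r$ in $t^*$ that is either a $D$-successor of $r$, or a rival of $r$ placed after $A(r)$. Call $r$ *shifted* if $u(r)$ exists and is not a $D$-successor of $r$. The *canonical hint* is

$$
h^*(r)=\begin{cases}u(r)&\text{if } r \text{ is shifted},\\ A(r)&\text{otherwise.}\end{cases}
$$

**Lemma 3.2.** *$\mathsf{Peel}(I,h^*)$ returns $t^*$.*

*Proof.* Assume inductively that $U$ is the set of events of a nonempty prefix of $t^*$, and let $f$ be the last event of this prefix. Then $f$ satisfies (R1) and (R2) because $t^*$ is a solution. It satisfies (R3) because $u(f)$, when defined, follows $f$. So $f$ is ready, and it remains to show that every other ready event $e$ has a larger rank.

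First let $e\in C$. If $f$ were in $C$, then $D$ would have a path from $e$ to $f$. This path would lie in $U$, contradicting (R1) for $e$. Hence $f\notin C$, and $f$ has the smaller rank.

Now let $e\notin C$, and obtain $t'$ from $t^*$ by moving $e$ to just after $f$. By (R1), $t'$ respects $D$. Suppose $t'$ has a violation $A(r)<w<r$. It must involve $e$, which leaves three cases.

1. *$e=A(r)$.* Since $e$ moved later, the same triple is a violation of $t^*$, which is impossible.
2. *$e=w$.* Since $e$ is the last event of $U$ in $t'$, we have $A(r)\in U$ and $r\notin U$. This contradicts (R2).
3. *$e=r$.* Then $e\in J$, $w\in U$, and $A(e)$ precedes $w$ in $t^*$. As $t^*$ has no violation, $w$ follows $e$ in $t^*$. So $u(e)$ exists and is no later than $w$, whence $u(e)\in U$. If $u(e)$ is a $D$-successor of $e$, this contradicts (R1). Otherwise it contradicts (R3).

Thus $t'$ is a solution. It has $e$ in the position that $f$ has in $t^*$, and agrees with $t^*$ in all later positions. By the choice of $t^*$, the rank of $f$ is smaller than that of $e$. ∎

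The next lemma says that all shifted reads can be delayed at once. For a shifted read $r$, let $\tau(r)$ be the position of $h^*(r)$ in $t^*$. For every other event $e$, let $\tau(e)$ be its own position in $t^*$. Let $t^+$ list the events by increasing $\tau$, with each write ahead of the reads tied with it.

**Lemma 3.3.** *The function $\tau$ strictly increases along every edge of $D$, so $t^+$ respects $D$. In $t^+$, the unshifted events have the same relative order as in $t^*$, and the last write before a shifted read $r$ is $h^*(r)$.*

*Proof.* Let $(e,f)\in D$. If $e$ is not shifted, then $\tau(e)$ is less than the position of $f$ in $t^*$. If $e$ is shifted, the same holds, because all $D$-successors of $e$ come strictly after $u(e)$. In both cases the position of $f$ is at most $\tau(f)$. The other claims follow from the definition of $t^+$. ∎

### 3.3 Classes Certify Classes

In the rest of this section and in Section 4, the program has at most one steered process. For a skeleton $S$ and a set $J$ of its passive reads, let

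$$
\mathcal O(S,J)=\{\,O_t|J \;:\; t \text{ is a trace with skeleton } S\,\}.
$$

An *annotation* on $J$ maps each $r\in J$ to a write of $S$ to $\mathrm{loc}(r)$. Given such an annotation $A$, we define an ordering instance $I(S,A)$ on the events of $S$. The set $C$ consists of the active reads of $p_1$, and $A$ is extended to $C$ by $O_S$. The set $D$ consists of:

1. the program order, and the edges $(O_S(e),e)$ for active events $e$;
2. the edges $(A(r),r)$ for $r\in J$;
3. the edges $(r,w)$, where $r$ is an active read outside $p_1$ and $w$ is a write to $\mathrm{loc}(r)$ with $O_S(r)\prec_S w$.

The variables in item 3 are not contended, so the writes to each of them form a chain under $\prec_S$. These edges can therefore be read off any topological order of the edges in item 1, and the instance is built in $O(n^2)$ time.

**Lemma 3.4.** *The solutions of $I(S,A)$ are exactly the traces $t$ with skeleton $S$ and $O_t|J=A$.*

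*Proof.* Such a trace respects items 1 and 2 and has no violation. It respects item 3 because a write to $\mathrm{loc}(r)$ that follows $O_S(r)$ must also follow $r$.

Conversely, a solution respects $\prec_S$. Each read of $J\cup C$ follows its source with no rival in between. For an active read $r$ outside $p_1$, every other write to $\mathrm{loc}(r)$ is comparable with $O_S(r)$ under $\prec_S$, so it precedes $O_S(r)$ or follows $r$. Lemma 2.1 now shows that the solution is a trace with skeleton $S$. ∎

**Theorem 3.5.** *Let $S$ be a skeleton of a program with at most one steered process, and let $J$ be a set of its passive reads. An annotation $A$ on $J$ belongs to $\mathcal O(S,J)$ if and only if $\mathsf{Peel}(I(S,A),h)\neq\bot$ for some $h\in\mathcal O(S,J)$.*

*Proof.* Sufficiency follows from Lemmas 3.1 and 3.4.

For necessity, $I(S,A)$ has a solution by Lemma 3.4, and the hint $h^*$ succeeds by Lemma 3.2. By Lemma 3.3, the order $t^+$ respects $\prec_S$ and is obtained from the trace $t^*$ by moving passive reads only. By Lemma 2.1, it is a trace with skeleton $S$. In this trace a shifted read $r$ observes $h^*(r)$, and every other $r\in J$ still observes $A(r)=h^*(r)$. Hence $h^*\in\mathcal O(S,J)$. ∎

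## 4 Exploring the Observation Classes

A class of maximal traces is the same thing as a maximal skeleton $S$ together with an element of $\mathcal O(S,J)$, where $J$ is the set of all passive reads of $S$. We enumerate the skeletons first and the annotations second. A straight-line program has a single maximal skeleton, so it needs only the second step.

### 4.1 Maximal Skeletons

**Lemma 4.1.** *The maximal skeletons, with a trace for each, can be computed in $O(N^2n^5)$ time.*

*Proof.* We can test whether a proposed $S$ is a skeleton in $O(n^2)$ time. Build $I(S,\emptyset)$, rejecting if the edges in item 1 have a cycle. Run $\mathsf{Peel}$ with the empty hint, and execute the resulting order to check that it is a trace with skeleton $S$. Every skeleton passes this test by Theorem 3.5 and Lemma 3.4.

The union of two skeletons is defined when, in each process, one event sequence is a prefix of the other, and the observations agree on common events. A union need not be a skeleton.

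*Cones.* Let $S_0$ be the skeleton consisting of the initialization writes. The *cone* of a non-initial event $e$ in a skeleton $S$ is the restriction of $S$ to $e$ and its causal predecessors, and $e$ is its *top*. We also count $S_0$ as a cone. A *$p$-cone* is $S_0$ or a cone whose top belongs to $p$. Cones are skeletons by Lemma 2.1. Every cone occurs in a maximal skeleton, so there are $O(nN)$ of them.

Starting from $S_0$, apply the following rules until no new cone appears. Let $K$ be a known $p$-cone after which $p$ has a next event $e$.

1. If $e$ is not active, add $e$ to $K$.
2. If $e$ is active, take a known cone $K'$ and a write or release $w$ on $\mathrm{loc}(e)$, where $w$ is the top of $K'$, or $K'=S_0$ and $w$ is initial. If $K\cup K'$ is defined and does not contain $e$, add $e$ with observation $w$. Keep the result if it is a skeleton.

Every result that is kept is a cone. Conversely, a cone with top $e$ arises from the smaller cone of the preceding event of its process (or $S_0$) and, if $e$ is active, the smaller cone of its source (or $S_0$). So all cones are found. Treating each choice of $p$, $K$ and $K'$ once takes $O(n^2N^2)$ tests.

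*Unions.* Let $\mathcal B_0=\{S_0\}$. Let $\mathcal B_i$ consist of the skeletons of the form $B\cup K$, where $B\in\mathcal B_{i-1}$ and $K$ is a $p_i$-cone after which $p_i$ has terminated.

For a maximal skeleton $S$, let $S^{(i)}$ be its restriction to the initialization writes, the events of $p_1,\dots,p_i$, and their causal predecessors. By induction on $i$, every $S^{(i)}$ lies in $\mathcal B_i$. Conversely, a trace of $B\in\mathcal B_i$ extends to a maximal trace without new events of $p_1,\dots,p_i$, and its skeleton $S$ satisfies $S^{(i)}=B$.

Thus $|\mathcal B_i|\le N$, and $\mathcal B_k$ is the set of maximal skeletons. This step also takes $O(n^2N^2)$ tests. Since $\log N=O(n\log n)$, removing duplicates with a balanced search tree stays within the stated bound. ∎

### 4.2 Passive Reads

**Algorithm 2: $\mathsf{Explore}$**

For each maximal skeleton $S$, with passive reads $r_1,\dots,r_m$, do the following.

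1. Set $\mathcal F_0:=\{\emptyset\}$, and store a trace of $S$ for the empty annotation.
2. For $j=1,\dots,m$:
   - Let $\mathcal G_j$ consist of all extensions of members of $\mathcal F_{j-1}$ that map $r_j$ to a write of $S$ to $\mathrm{loc}(r_j)$.
   - Let $\mathcal F_j$ consist of those $A\in\mathcal G_j$ for which $\mathsf{Peel}(I(S,A),h)\neq\bot$ for some $h\in\mathcal G_j$. Store one returned trace for each.
3. Output the traces stored for $\mathcal F_m$.

The set $\mathcal G_j$ supplies both the candidates and their certificates.

**Theorem 4.2.** *A program in the model of Section 2 with at most one steered process can be explored under sequential consistency in $O(N^2n^5)$ time, on any architecture.*

*Proof.* Fix $S$, and write $\mathcal O_j=\mathcal O(S,\{r_1,\dots,r_j\})$. We show that $\mathcal F_j=\mathcal O_j$ by induction, the case $j=0$ being clear.

Every member of $\mathcal O_j$ restricts to a member of $\mathcal O_{j-1}$, so $\mathcal O_j\subseteq\mathcal G_j$. By Theorem 3.5, each $A\in\mathcal O_j$ has a successful hint in $\mathcal O_j$, and hence in $\mathcal G_j$. Thus $\mathcal O_j\subseteq\mathcal F_j$. The reverse inclusion follows from Lemmas 3.1 and 3.4, which hold for every hint. Hence the algorithm outputs exactly one trace per class.

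Let $N_S=|\mathcal O_m|$. Each $\mathcal O_j$ is a projection of $\mathcal O_m$, so $|\mathcal G_j|\le nN_S$. There are at most $n$ rounds, each with at most $(nN_S)^2$ calls of cost $O(n^2)$. Finally, $\sum_S N_S^2\le(\sum_S N_S)^2=N^2$, and Lemma 4.1 accounts for the skeletons. ∎

### 4.3 Polynomial Space

Algorithm 2 stores the classes it finds. For straight-line programs we can instead regenerate a small superset of the required hints.

Consider the graph on all events whose $O(n)$ edges are the covering pairs of the program order. A *placement* is a partial map $g$ from reads to writes on the same variable, such that merging each $r\in\mathrm{dom}(g)$ into $g(r)$ leaves this graph acyclic. Loops count as cycles.

**Lemma 4.3.** *A straight-line program has at most $N^2$ placements. They can be listed in $O(N^2n^3)$ time and $O(n)$ space.*

*Proof.* Given $g$, sort the merged graph topologically. Expand each merged node in two ways: with the write first, giving a trace $t_1$, and with the write last, giving a trace $t_2$. A read outside $\mathrm{dom}(g)$ observes the same write in both traces. A read $r\in\mathrm{dom}(g)$ observes $g(r)$ in $t_1$ and a different write in $t_2$. So the classes of $t_1$ and $t_2$ determine $g$.

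Every restriction of a placement is a placement. We can therefore list them by backtracking, adding reads in a fixed order. Each placement has at most $n^2$ one-read extensions, and each extension is tested in $O(n)$ time. ∎

**Theorem 4.4.** *A straight-line program can be explored under sequential consistency in $O(N^3n^5)$ time and $O(n^2)$ space.*

*Proof.* By Lemma 3.3, the restriction of a canonical hint to its shifted reads is a placement, since $\tau$ is constant on merged nodes and increases along edges.

To test an annotation $A$ on $J$, list all placements $g$. For each, run $\mathsf{Peel}$ with the hint that equals $g$ on $J\cap\mathrm{dom}(g)$ and $A$ on the rest of $J$. By Lemmas 3.1, 3.2 and 3.4, this finds a trace exactly when $A$ is realizable. It takes $O(N^2n^3)$ time and $O(n^2)$ space.

Now search depth first over annotations of $r_1,r_2,\dots$, discarding those that fail the test, and output a trace for each complete annotation that passes. Each level has at most $N$ surviving nodes, each with at most $n$ children. So there are $O(n^2N)$ tests, and only the current annotation is stored between them. ∎

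## 5 Beyond One Steered Process

### 5.1 Two Steered Processes

**Intuition.** Delaying an active read can change the events that follow it. A process may even stop at the first unexpected value, so that the program has very few classes. Two such processes suffice to hide a satisfiability problem in one of these classes.

**Theorem 5.1.** *Unless P = NP, no algorithm explores all programs with at most two steered processes, under sequential consistency, in time polynomial in $N$ and the program size. This holds without locks, even if all but two processes are straight-line and only write.*

*Proof.* Call a CNF formula over ordered variables *alternating* if each clause has distinct variables and, listed in that order, its literals alternate in sign. Satisfiability of such formulas is NP-hard. To see this, start from a 3-CNF formula with distinct variables in each clause. Insert new variables $T_i,F_i$ after each variable $x_i$, with unit clauses $T_i$ and $\neg F_i$. Between two consecutive literals of equal sign, the first on $x_i$, insert $\neg T_i$ if they are positive and $F_i$ if they are negative.

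*Construction.* Given an alternating formula, we create processes $a$ and $b$. Each executes one *round* per variable, in order. In a round, it performs all its *opening* events and then all its *closing* events. Each read expects a value, and the process stops if it reads the other one.

For a clause with $\ell$ literals, create fresh variables $y_0,\dots,y_\ell$, initially $0$. Create also a process with events $c_0,\dots,c_\ell$, where $c_s$ writes $1$ to $y_s$. The *owner* of a literal is $a$ if the literal is positive and $b$ otherwise. For the $s$-th literal, add two events to the round of its variable:

1. The owner has a closing event $z_s$, which reads $y_{s-1}$ and expects $0$.
2. The other of $a,b$ has an opening event $o_s$. If $s<\ell$, it writes $0$ to $y_s$. If $s=\ell$, it reads $y_\ell$ and expects $1$.

Since signs alternate, $o_s$ and $z_{s+1}$ belong to the same process, in this order. Each read has at most two possible sources, one for each value. A class is therefore determined by the read, if any, at which each of $a$ and $b$ stops. Hence $N\le(n+1)^2$.

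Call a maximal trace *successful* if all expectations are met. An interleaving of all the events is a successful trace exactly when, for each clause,

$$
z_1<c_0,\qquad c_\ell<o_\ell,\qquad\text{and}\qquad c_s<o_s\ \text{ or }\ z_{s+1}<c_s\quad(1\le s<\ell).\tag{1}
$$

*From an assignment to a trace.* Run the rounds in order. In each round, run $a$ before $b$ if the variable is true, and $b$ before $a$ otherwise. For each clause choose a true literal, say the $s$-th, and run the whole clause process between the two halves of that literal's round. The clause process then follows $z_1,\dots,z_s$ and precedes $o_s,\dots,o_\ell$, so (1) holds.

*From a trace to an assignment.* Given a successful trace, make a variable true exactly when, in its round, some closing event of $a$ precedes some opening event of $b$. For a clause, take the least $s\geq1$ with $c_s<o_s$. By (1),

$$
z_s<c_{s-1}<c_s<o_s.
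$$

If the $s$-th literal is positive, its variable is true. If it is negative, a closing event of $b$ precedes an opening event of $a$ in this round. Then all opening events of $b$ in the round precede all closing events of $a$, so the variable is false. In both cases the clause is satisfied.

An exploration within the stated time would thus decide satisfiability in polynomial time, by checking whether some output trace is successful. ∎

### 5.2 A Refined Equivalence

Chalupa et al. protect writes with fresh locks in order to break cycles of the architecture. We apply their transformation to a different set of variables.

For a set $Y$ of variables, call two traces *$Y$-equivalent* if they are observation equivalent and order the writes to each variable of $Y$ in the same way. This equivalence lies between the observation and Mazurkiewicz equivalences. Let $N_Y$ be its number of classes of maximal traces.

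**Corollary 5.2.** *Consider any program in the model of Section 2, and a given set $Y$ containing every contended variable that has an active read outside $p_1$. One maximal trace from each $Y$-class can be output in $O(N_Y^2n^5)$ time.*

*Proof.* For each $x\in Y$, surround every non-initial write to $x$ by an acquire and a release of a fresh lock for $x$. Now only $p_1$ can be steered, and traces grow by a constant factor.

A process holding a new lock can always proceed and release it. Erasing the new events therefore maps the maximal traces of the new program onto those of the old one. The observations of the new acquires record exactly the write orders on $Y$. So the new program has $N_Y$ observation classes, and Theorem 4.2 applies. ∎

## 6 Beyond Sequential Consistency

We use the axiomatic description of TSO and PSO [20]. An *execution* of a straight-line program is a linear order on its events that respects the *preserved program order*. TSO drops from the program order the pairs of a write and a later read. PSO also drops the pairs of writes to different variables. Initialization writes always come first.

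Let $\lambda(r)$ be the last write to $\mathrm{loc}(r)$ before the read $r$ in program order. In an execution, $r$ observes whichever is later of $\lambda(r)$ and the last write to $\mathrm{loc}(r)$ that precedes $r$ in the execution. Here $N$ counts the observation functions of the chosen model.

**Theorem 6.1.** *Under TSO and under PSO, one execution for each observation function of a straight-line program can be output in $O(N^2n^5)$ time.*

*Proof.* Given an annotation $A$ on a set $J$ of reads, take $C=\emptyset$. Let $D$ contain the preserved program order and, for each $r\in J$ with $A(r)\ne\lambda(r)$, the edges $(\lambda(r),A(r))$ and $(A(r),r)$.

If $A(r)=\lambda(r)$, then $r$ observes $A(r)$ exactly when no rival $w$ satisfies $A(r)<w<r$. Otherwise, it does so exactly when this holds and the two added edges are respected. Hence the solutions are the executions that agree with $A$.

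Section 3.2 did not assume that $A(r)$ precedes $r$, so Lemmas 3.2 and 3.3 apply. The order $t^+$ respects $D$ and is therefore an execution. Unshifted reads keep their observations. For a shifted read $r$, the write $h^*(r)$ follows $A(r)$ by the definition of $u(r)$, and so it follows $\lambda(r)$. Thus $r$ observes $h^*(r)$ in $t^+$.

The canonical hint is again realizable, which gives the analogue of Theorem 3.5. Algorithm 2, run once on the set of all events, has the same proof and running time as before. ∎

## 7 Related Work

Gibbons and Korach [12] proved that realizing an observation function is NP-complete. The problem is polynomial for a fixed number of processes [2, 6], and W[1]-hard in that number [18]. Biswas and Enea [6] also bound its cost by the size of the biconnected components of the communication graph. Chini and Saivasan [10] solve it in $2^w n^{O(1)}$ time for $w$ writes, and Bui et al. [7] treat TSO and PSO for a fixed number of processes. None of these bounds is polynomial in $N$ and $n$.

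Optimal DPOR [1] and TruSt [15] visit each Mazurkiewicz class once, the latter in polynomial space. Other coarsenings use observers [4] or values [3, 9]. Counting classes is studied in [5, 22], and the hardness of stateful reduction in [13].

Several of our ingredients have precedents:

- The case $J=\emptyset$ of Algorithm 1 corresponds to the polynomial-time check for a single reading process, used by Wei et al. [21] for PRAM consistency.
- Huang and Huang [14] use dependency analysis to identify reads that do not affect control flow.
- Assembling traces from cones follows unfolding methods [17] and the causal cones of [8].
- Enumeration by adding one element at a time is a classical scheme [16].

The step we believe to be new is Theorem 3.5, which finds the certificates among the objects being enumerated.

**Comparison with [8] and [2].** These are the closest works. The algorithm of [8] is linear in the number of classes it explores, but on cyclic architectures it refines the observation equivalence. As Section 1.1 shows, this can cost a factor exponential in the number of processes. The algorithm of Abdulla et al. [2] keeps the equivalence and allows arbitrary control flow, with a bound of the form $N\cdot n^{O(k)}$.

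For programs with at most one steered process, Theorem 4.2 replaces the factor $n^{O(k)}$ by $Nn^5$. This improves the bound exponentially when there are many processes and few classes. With few processes and many classes, the earlier bound is better.

## 8 Conclusions

Although realizing one annotation is NP-complete for straight-line programs, all their observation classes can be explored in time quadratic in their number, up to a polynomial in $n$, on every architecture. Under sequential consistency this extends to one steered process and, unless P = NP, fails for two.

Our results are theoretical, and we have not implemented the algorithms. The main remaining question is whether straight-line programs can be explored in $N\cdot n^{O(1)}$ time. It is also open whether the quadratic bound can be met in polynomial space.
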